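# Mixed constraints in optimal control: a short proof of the second-order conditions

Claude

*Autonomous unpublished manuscript*

We give a short, self-contained proof of the necessary conditions of de Pinho and Rosenblueth for the fixed-endpoint problem of Lagrange with $C^2$ data, piecewise continuous controls, and mixed equality and inequality constraints satisfying a full-rank condition. Multipliers exist at every solution. At a normal solution they are unique once the cost multiplier is set equal to 1, and the second variation is nonnegative on the admissible variations. One change of variables turns the mixed constraints into sign conditions on a new control, and both orders follow from it.

*Keywords:* optimal control; mixed constraints; second-order necessary conditions; normality; change of variables.

## 1. Introduction

The main result of de Pinho & Rosenblueth (2007, Theorem 6.7) gives first- and second-order necessary conditions for control problems with mixed constraints. Its proof passes through three problems. The squared slack variables of Valentine (1937) turn inequalities into equalities, a retraction removes the equalities, and the resulting problem is treated with the theory of Hestenes (1966). Normality, multipliers and variations are then carried back through both reductions. Along the way the argument quotes the maximum principle, a lemma embedding variations in admissible families, the existence of the retraction, and two pointwise multiplier rules.

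Other routes are available. Rosenblueth (2007) gives a direct derivation for equality constraints. For inequalities and measurable controls there is an extensive theory, covering much more general problems (see Osmolovskii, 1975; Páles & Zeidan, 1994; Milyutin & Osmolovskii, 1998; Bonnans *et al.*, 2014). There one typically applies an abstract multiplier rule and must then show that the multipliers of the mixed constraints, at first only elements of the dual of $L^\infty$, are functions.

Our purpose is to prove the whole theorem from the implicit function theorem and elementary analysis. The problem, which we call (P), is to minimize
$$I(x,u)=\int_{t_0}^{t_1}L(t,x(t),u(t))\,dt$$
on a fixed interval $T=[t_0,t_1]$, subject to

a. $x:T\to\mathbb R^n$ is piecewise $C^1$ and $u:T\to\mathbb R^m$ is piecewise continuous;

b. $\dot x(t)=f(t,x(t),u(t))$ on $T$;

c. $x(t_0)=\xi_0$ and $x(t_1)=\xi_1$;

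d. $\varphi_\alpha(t,x(t),u(t))\le0$ for $1\le\alpha\le r$, and $\varphi_\beta(t,x(t),u(t))=0$ for $r<\beta\le q$, on $T$.

Near a given solution we introduce new controls $w,\sigma$ and an auxiliary unknown $b$ through
$$u=w+D^*b,\qquad \varphi_i(t,x,u)=(1+b_i)\,\sigma_i\quad(i=1,\dots,q),$$
where $D$ is $\varphi_u$ along the solution. The same $b$ corrects the control and rescales the slack. The rank condition is exactly what is needed to solve for $b$, whichever constraints are active. For small $b$, condition (d) becomes a sign condition on $\sigma$. The matrix inverted in this step also gives a formula for the multiplier of (d).

The proof therefore needs no maximum principle, no embedding lemma, no duality in function spaces and no analysis of the active set. We know of no earlier proof that needs so little. It also covers variations for which the slack variable argument of de Pinho & Rosenblueth (2007) is incomplete (Example 5.1).

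Most of the ingredients have precedents.

- The correction $D^*b$, and the function $W$ of Section 5, are due to Hestenes (1966).
- Gram matrices shifted by a diagonal of constraint values are used to define multipliers in nonlinear programming by Glad & Polak (1979). The rank condition is discussed by de Pinho & Ilchmann (2002).
- Passing from finite-dimensional subproblems to one multiplier by compactness is a device of Dubovitskii and Milyutin. We follow Dmitruk & Osmolovskii (2014).
- The final truncation is the polyhedricity argument of Mignot (1976) and Haraux (1977). For its use with finitely many additional constraints, see Casas & Tröltzsch (2002) and Wachsmuth (2019).

What we have not found elsewhere is the change of variables above and the identity of Lemma 4.2 that goes with it.

Section 2 states the theorem and Section 3 records two classical tools. Section 4 introduces the change of variables, and Section 5 proves the theorem.

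## 2. A constrained control problem of Lagrange

Let $X$ be the space of piecewise $C^1$ functions $T\to\mathbb R^n$, and $\mathcal U_j$ the space of piecewise continuous functions $T\to\mathbb R^j$. Piecewise continuous functions that differ at finitely many points are identified, and relations between them are required outside a finite set. Equations and non-strict inequalities then hold for one-sided limits as well. A star denotes transpose. Put
$$K:=\{\sigma\in\mathbb R^q\mid \sigma_\alpha\le0\ (\alpha\le r),\ \sigma_\beta=0\ (\beta>r)\},\qquad \mathcal A:=\varphi^{-1}(K).$$
Our standing assumption is the following.

**A.** The functions $L,f,\varphi$ are $C^2$ on $T\times\mathbb R^n\times\mathbb R^m$, and the matrix $(\varphi_u\ \ \operatorname{diag}\varphi)$ has rank $q$ on $\mathcal A$.

The last $q-r$ columns of this matrix vanish on $\mathcal A$, so (A) is the assumption of de Pinho & Rosenblueth (2007, Section 6).

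A pair satisfying (a)–(d) is *admissible*. An admissible pair is a *local solution* if it minimizes $I$ among the admissible pairs uniformly close to it. Every solution is a local solution.

Fix an admissible pair $(x_0,u_0)$. Evaluating at $(t,x_0(t),u_0(t))$, write
$$A=f_x,\quad B=f_u,\quad C=\varphi_x,\quad D=\varphi_u,\quad s=\varphi,\quad \Phi=\operatorname{diag}s.$$
Let
$$H(t,x,u,p,\mu,\lambda):=\langle p,f(t,x,u)\rangle-\lambda L(t,x,u)-\langle\mu,\varphi(t,x,u)\rangle .$$
Derivatives of $L$ and $H$ are evaluated along $(x_0,u_0)$ and the multipliers in question. Thus
$$H_x^*=A^*p-\lambda L_x^*-C^*\mu,\qquad H_u^*=B^*p-\lambda L_u^*-D^*\mu .$$

**DEFINITION 2.1**

- *Multipliers.* $M$ is the set of $(\lambda,p,\mu)\in\mathbb R\times X\times\mathcal U_q$ such that $\lambda\ge0$, $\lambda+|p(t)|\ne0$ and $\mu_\alpha(t)\ge0$ $(\alpha\le r)$ on $T$, and
$$\dot p=-H_x^*,\qquad H_u=0,\qquad \Phi\mu=0. \tag{1}$$

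- *Normality.* $(x_0,u_0)$ is *normal* if every $(p,\mu)\in X\times\mathcal U_q$ that satisfies (1) with $\lambda=0$ has $p\equiv0$.

- *Admissible variations.* $Y$ is the set of $(y,v)\in X\times\mathcal U_m$ such that

  i. $\dot y=Ay+Bv$ and $y(t_0)=y(t_1)=0$;

  ii. the function $\eta:=Cy+Dv$ satisfies $\eta_i(t)=0$ whenever $s_i(t)=0$.

  Given $(1,p,\mu)\in M$, the set $Y(\mu)$ is defined by (i) and

  ii′. $\eta_\beta=0$ for $\beta>r$; and, for $\alpha\le r$, $\mu_\alpha\eta_\alpha=0$ and $\eta_\alpha(t)\le0$ whenever $s_\alpha(t)=0$.

  Since $\Phi\mu=0$, we have $Y\subset Y(\mu)$.

- *Second variation.* Given $(1,p,\mu)\in M$, let
$$J(y,v):=-\int_{t_0}^{t_1}\{\langle y,H_{xx}y\rangle+2\langle y,H_{xu}v\rangle+\langle v,H_{uu}v\rangle\}\,dt .$$

**THEOREM 2.2** *Assume (A), and let $(x_0,u_0)$ be a local solution of (P). Then $M\neq\emptyset$. If $(x_0,u_0)$ is normal, there is exactly one $(p,\mu)$ with $(1,p,\mu)\in M$, and $J(y,v)\ge0$ for all $(y,v)\in Y(\mu)$, in particular for all $(y,v)\in Y$.*

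**NOTE 2.3** Our $M$, $Y$ and $J$ are the $M_2$, $Y_2$ and $J_2$ of de Pinho & Rosenblueth (2007), and normality has the same meaning as there. Hence Theorem 2.2 contains their Theorem 6.7. Local solutions and the larger cone $Y(\mu)$ are familiar from the literature on measurable controls, and we include them because they cost nothing. The pointwise maximum condition is not part of their Theorem 6.7, and we neither use nor prove it.

## 3. Auxiliary results

The first tool is the implicit function theorem (see Dieudonné, 1960, Section 10.2).

**THEOREM 3.1** *Let $E_1,E_2,E_3$ be Banach spaces, and let $\mathcal N$ be a $C^1$ map from a neighbourhood of $(\chi_0,\omega_0)\in E_1\times E_2$ to $E_3$. Suppose $\mathcal N(\chi_0,\omega_0)=0$ and $\mathcal N_\chi(\chi_0,\omega_0)$ has a bounded inverse. Then there is a $C^1$ map $\chi(\cdot)$, defined near $\omega_0$, with $\chi(\omega_0)=\chi_0$ and $\mathcal N(\chi(\omega),\omega)=0$.*

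The second is the Fritz John rule on an orthant. We include the penalty proof of McShane (1973).

**LEMMA 3.2** *Let $F$ and $G$ be $C^1$ near $0\in\mathbb R^N$, with values in $\mathbb R$ and $\mathbb R^n$. Suppose $0$ is a local minimizer of $F(a)$ subject to $G(a)=0$, $a\ge0$. Then there is a unit vector $(\lambda,c)\in[0,\infty)\times\mathbb R^n$ such that*
$$\lambda\,\partial_jF(0)\ge\langle c,\partial_jG(0)\rangle\qquad(j=1,\dots,N).$$

*Proof.* For a small fixed $\delta>0$, let $a^\nu$ minimize $F+\nu|G|^2+|a|^2$ on $\{a\ge0,\ |a|\le\delta\}$. The minimum is at most $F(0)$. Thus any cluster point $\bar a$ of $(a^\nu)$ satisfies $G(\bar a)=0$ and $F(\bar a)+|\bar a|^2\le F(0)$, which forces $\bar a=0$. For large $\nu$ each coordinate of $a^\nu$ can therefore be increased, so $\partial_jF+2\nu\langle G,\partial_jG\rangle+2a_j^\nu\ge0$ at $a^\nu$. Divide by the norm of $(1,-2\nu G(a^\nu))$ and pass to the limit along a subsequence. ∎

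## 4. A change of variables

Define
$$\Gamma:=DD^*-\Phi .$$
Since $s\le0$, we have $\langle\theta,\Gamma\theta\rangle=|D^*\theta|^2+\sum_i|s_i|\theta_i^2$. This vanishes only if $\theta^*(D\ \ \Phi)=0$, that is, by (A), only if $\theta=0$. The same is true of the one-sided limits of $\Gamma$, because $\mathcal A$ is closed. Hence $\Gamma^{-1}$ exists and is piecewise continuous, with jumps only where $u_0$ jumps.

A *direction* is a pair $d=(h,k)\in\mathcal U_m\times\mathcal U_q$. To it we associate the linear system, in the unknowns $(y,v,z)$,
$$\dot y=Ay+Bv,\quad y(t_0)=0,\qquad v=h+D^*z,\qquad Cy+Dv=k+\Phi z. \tag{2}$$
Given the equation for $v$, the last equation says that $z=\Gamma^{-1}(k-Cy-Dh)$. So (2) reduces to a linear initial value problem for $y$ and has a unique solution. Set
$$\Lambda d:=(y,v),\qquad e(d):=y(t_1),\qquad \ell(d):=\int_{t_0}^{t_1}(L_xy+L_uv)\,dt .$$
These maps are linear. By Gronwall's inequality, $e$ and $\Lambda$ are continuous for the $L^2$ norms.

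Let $\Delta\subset T$ be a finite set containing the jumps of $u_0$. The functions in $\mathcal U_j$ that are continuous off $\Delta$ form a Banach space $\mathcal U_j^\Delta$ under the supremum norm. Only finitely many directions will be used with the next lemma at any one time, and we always take $\Delta$ to contain their jumps. The maps $\Lambda,e,\ell$ do not depend on $\Delta$.

**LEMMA 4.1** *There is a $C^1$ map $S$ from a neighbourhood of $\omega_0:=(u_0,s)$ in $\mathcal U_m^\Delta\times\mathcal U_q^\Delta$ to $C(T,\mathbb R^n)\times\mathcal U_m^\Delta$ such that*

a. *$S(\omega_0)=(x_0,u_0)$ and $S'(\omega_0)d=\Lambda d$;*

b. *if $(x,u)=S(w,\sigma)$, then $x\in X$, $\dot x=f(t,x,u)$, $x(t_0)=\xi_0$, and each $\varphi_i(t,x(t),u(t))$ is a positive multiple of $\sigma_i(t)$.*

*Proof.* With $u:=w+D^*b$, consider the equations
$$x(t)-\xi_0-\int_{t_0}^tf(\tau,x,u)\,d\tau=0,\qquad \varphi_i(t,x,u)-(1+b_i)\sigma_i=0\quad(i=1,\dots,q). \tag{3}$$
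The unknown is $(x,b)\in E:=C(T,\mathbb R^n)\times\mathcal U_q^\Delta$ and the parameter is $\omega=(w,\sigma)$. The left sides define a $C^1$ map into $E$, because the derivatives of $f$ and $\varphi$ are uniformly continuous on compact sets. This map vanishes at $(x,b)=(x_0,0)$, $\omega=\omega_0$, where its derivative in $(x,b)$ is
$$(y,z)\mapsto\Big(y-\int_{t_0}^{\,\cdot}(Ay+BD^*z)\,d\tau,\ \ Cy+\Gamma z\Big).$$
This operator has a bounded inverse: the second component determines $z$ in terms of $y$, and the first is then a linear Volterra equation for $y$.

By Theorem 3.1, $(x,b)$ is a $C^1$ function of $\omega$ near $\omega_0$. Shrink the neighbourhood so that $|b_i|\le1/2$, and put $S(\omega):=(x,u)$. Then (b) follows from (3). Differentiating (3) at $\omega_0$ gives (2), which proves (a). ∎

For $(x,u)=S(\omega)$, put $F(\omega):=I(x,u)$ and $G(\omega):=x(t_1)-\xi_1$. These maps are $C^1$, with $F'(\omega_0)=\ell$ and $G'(\omega_0)=e$. Call a direction $(h,k)$ *feasible* if $s(t)+k(t)\in K$ on $T$. The feasible directions form a convex set containing $0$. By Lemma 4.1(b), for $d$ uniformly small,
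$$d\text{ feasible and }G(\omega_0+d)=0\quad\Longrightarrow\quad S(\omega_0+d)\text{ is admissible}. \tag{4}$$

The next lemma expresses the two derivatives in terms of $H$.

**LEMMA 4.2** *Given $(\lambda,c)\in\mathbb R\times\mathbb R^n$, let $(p,\mu)\in X\times\mathcal U_q$ be the unique solution of the linear system*
$$\dot p=-H_x^*,\quad p(t_1)=c,\qquad \mu=\Gamma^{-1}D(B^*p-\lambda L_u^*). \tag{5}$$
*Then $\Phi\mu=-DH_u^*$, so that (1) holds as soon as $H_u=0$. Moreover, for every direction $d=(h,k)$,*
$$\langle c,e(d)\rangle-\lambda\ell(d)=\int_{t_0}^{t_1}\{H_uh+\langle\mu,k\rangle\}\,dt. \tag{6}$$

*Proof.* First, $DH_u^*=\Gamma\mu-DD^*\mu=-\Phi\mu$. Next, by (2) and (5),
$$\begin{aligned}
\frac{d}{dt}\langle p,y\rangle-\lambda(L_xy+L_uv)&=H_uv+\langle\mu,Cy+Dv\rangle\\
&=H_uh+\langle\mu,k\rangle+\langle DH_u^*+\Phi\mu,z\rangle .
\end{aligned}$$
The last term is zero, and integration gives (6). ∎

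## 5. First- and second-order conditions

*Proof of Theorem 2.2.*

*Existence of multipliers.* Let $d_1,\dots,d_N$ be feasible. For small $a\ge0$ in $\mathbb R^N$, the direction $\sum a_jd_j$ is feasible by convexity. By (4), $a=0$ is a local minimizer of $F(\omega_0+\sum a_jd_j)$ subject to $G(\omega_0+\sum a_jd_j)=0$, $a\ge0$. Lemma 3.2 gives a unit vector $(\lambda,c)$ with $\lambda\ge0$ such that
$$\langle c,e(d)\rangle-\lambda\ell(d)\le0 \tag{7}$$
for $d=d_1,\dots,d_N$. For each $d$, (7) defines a closed subset of the compact set of such unit vectors. By the finite intersection property, a single $(\lambda,c)$ satisfies (7) for all feasible $d$.

Define $(p,\mu)$ by (5). By (6),
$$\int_{t_0}^{t_1}\{H_uh+\langle\mu,k\rangle\}\,dt\le0\qquad\text{for all feasible }(h,k).$$
The choice $h=H_u^*$, $k=0$ gives $H_u=0$, and hence (1). The choice $h=0$, $k_\alpha=\min\{\mu_\alpha,0\}$ $(\alpha\le r)$, $k_\beta=0$ $(\beta>r)$ gives $\mu_\alpha\ge0$. If $\lambda=0$, then $p$ solves a homogeneous linear equation with $p(t_1)=c\ne0$, so it never vanishes. Thus $(\lambda,p,\mu)\in M$.

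*Uniqueness.* Suppose from now on that $(x_0,u_0)$ is normal. Then $\lambda>0$, and we rescale so that $\lambda=1$. The difference $(\bar p,\bar\mu)$ of two multipliers with $\lambda=1$ satisfies (1) with $\lambda=0$, so $\bar p=0$. Then $D^*\bar\mu=0$ and $\Phi\bar\mu=0$. Hence $\Gamma\bar\mu=0$ and $\bar\mu=0$.

*Controlling the endpoint.* Suppose $c$ is orthogonal to $e(h,0)$ for all $h\in\mathcal U_m$. Apply Lemma 4.2 to $(0,c)$. By (6), the corresponding $H_u$ vanishes, so (1) holds with $\lambda=0$, and normality gives $c=0$. The map $h\mapsto e(h,0)$ is therefore onto $\mathbb R^n$. Choose directions $g_j=(h_j,0)$ such that $e(g_1),\dots,e(g_n)$ is the standard basis, and put
$$\Pi d:=d-\sum_{j=1}^n e_j(d)\,g_j .$$

*The second-order inequality.* Let $(1,p,\mu)$ be the multiplier found above. We first show that
$$J(\Lambda\Pi d)\ge0\quad\text{if } d=(h,k)\text{ is feasible and }\mu_ik_i=0\ (i=1,\dots,q). \tag{8}$$
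At $(\epsilon,a)=(0,0)$, the Jacobian in $a$ of $G(\omega_0+\epsilon d+\sum a_jg_j)$ is the identity. By Theorem 3.1, this function vanishes along a $C^1$ curve $a(\epsilon)$ with $a(0)=0$ and $a'(0)=-e(d)$. Let
$$(x_\epsilon,u_\epsilon):=S\Big(\omega_0+\epsilon d+\sum a_j(\epsilon)g_j\Big)=(x_0,u_0)+\epsilon\,\Lambda\Pi d+o(\epsilon),$$
where the remainder is uniform in $t$. Here $\sigma=s+\epsilon k$, so for small $\epsilon\ge0$ this pair is admissible by (4). Since $\mu_i\sigma_i=0$ for every $i$, Lemma 4.1(b) also gives $\langle\mu,\varphi(t,x_\epsilon,u_\epsilon)\rangle=0$.

Now let
$$W(t,x,u):=-H(t,x,u,p(t),\mu(t),1)-\langle\dot p(t),x\rangle .$$
Along $(x_\epsilon,u_\epsilon)$ we have $W=L-\frac{d}{dt}\langle p,x_\epsilon\rangle$, and the endpoints of $x_\epsilon$ do not depend on $\epsilon$. By (1), $W_x$ and $W_u$ vanish along $(x_0,u_0)$. Taylor's formula, whose remainder is uniform in $t$ by (A), yields
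$$\begin{aligned}
0\le I(x_\epsilon,u_\epsilon)-I(x_0,u_0)&=\int_{t_0}^{t_1}\{W(t,x_\epsilon,u_\epsilon)-W(t,x_0,u_0)\}\,dt\\
&=\tfrac12\epsilon^2J(\Lambda\Pi d)+o(\epsilon^2).
\end{aligned}$$
This proves (8).

Finally, let $(y,v)\in Y(\mu)$, and put $\eta=Cy+Dv$ and $d=(v,\eta)$. Then $(y,v,0)$ solves (2). Hence $e(d)=0$ and $\Lambda\Pi d=(y,v)$. For $\nu=1,2,\dots$ define $k^\nu\in\mathcal U_q$ by
$$k_i^\nu:=\min\{\eta_i,-\nu s_i\},\qquad d^\nu:=(v,k^\nu). \tag{9}$$
By (ii′), $k_i^\nu=\eta_i$ wherever $s_i=0$. In particular, $k^\nu_\beta=0$ for $\beta>r$, and $\mu_ik_i^\nu=0$ for all $i$. Also $s+k^\nu/\nu\le0$. So (8) applies to $d^\nu/\nu$, and homogeneity gives $J(\Lambda\Pi d^\nu)\ge0$.

Since $|k_i^\nu|\le|\eta_i|$ and $k^\nu\to\eta$ pointwise, $d^\nu\to d$ in $L^2$. The maps $\Pi$, $\Lambda$ and $J$ are continuous in $L^2$, and therefore $J(y,v)\ge0$. ∎

We close with an example that displays the change of variables and explains the truncation (9).

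**EXAMPLE 5.1** Minimize $\int_0^1(u(t)+t^2)^2\,dt$ subject to $\dot x=u$, $x(0)=0$, $x(1)=-1/3$ and $u\le0$. The solution is $u_0(t)=-t^2$. It is normal, since (1) with $\lambda=0$ gives $p=\mu$ and $t^2\mu=0$.

Here $D=1$ and $\Gamma=1+t^2$. The equations $u=w+b=(1+b)\sigma$ give
$$u=\sigma\,\frac{1-w}{1-\sigma},$$
which has the sign of $\sigma$ when $(w,\sigma)$ is near $(u_0,u_0)$.

The constraint is active only at $t=0$, so the pair
$$y(t)=2t^{3/2}-2t^2,\qquad v(t)=3\sqrt t-4t$$
belongs to $Y$. With a squared slack, the constraint reads $u+\rho^2=0$, and $\rho_0(t)=t$. The last step of the proof of Theorem 6.7 in de Pinho & Rosenblueth (2007) requires a piecewise continuous $\zeta$ with $v+2\rho_0\zeta=0$. The only candidate is
$$\zeta(t)=2-\frac{3}{2\sqrt t},$$
which is not even square integrable. That step therefore needs an additional argument.

Nor does any admissible family have the form $u_0+\epsilon v+O(\epsilon^2)$, uniformly in $t$, as $\epsilon\downarrow0$. Indeed, at $t=\epsilon^{2/3}$ we have $u_0+\epsilon v=2\epsilon^{4/3}-4\epsilon^{5/3}$, which exceeds any fixed multiple of $\epsilon^2$ for small $\epsilon$. The truncation (9) reaches such variations as limits.
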